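\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rank}{\mathrm{Rank}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Rank Identification for Iteratively Reweighted Nuclear Norm Minimization via Direct Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Wang and Yang showed that an extrapolated iteratively reweighted nuclear norm method for Schatten-$p$ regularization identifies the rank of its cluster points after finitely many iterations, and that these points are critical. This paper gives a shorter proof under weaker hypotheses. Comparing an iterate with the matrix obtained by deleting its last nonzero singular value bounds the number of times the rank can increase. A comparison with nearby matrices then gives criticality. The proof uses no formula for the subproblem solution, no ordering of the weights, and no subdifferential calculus for singular value functions. Convergence of the whole sequence and its rate follow from one scalar inequality, assuming the Kurdyka-{\L}ojasiewicz property of the objective at one cluster point. An example shows that the hypothesis of the original rate theorem needs a correction, and the corrected statement is also proved.
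\end{abstract}

\section{Introduction}
Let $m\le n$, $p\in(0,1)$ and $\lambda>0$. The subject of this paper is the problem
\begin{equation}\label{P}\tag{$\mathcal P$}
\min_{X\in\R^{m\times n}} F(X):=f(X)+\lambda\sum_{i=1}^m\sigma_i(X)^p,
\end{equation}
where $f$ is smooth and $\sigma_1(X)\ge\dots\ge\sigma_m(X)$ are the singular values of $X$. Reweighted methods replace $\sigma_i^p$ by $(\sigma_i+\epsilon_i)^p$, linearize this concave function at the current iterate, and minimize the resulting model.

Wang, Wang and Yang \cite{WWY} introduced such a method, called EIRNRI, with extrapolation and an adaptive rule for the perturbations $\epsilon_i$.\footnote{Statement numbers, and all comments on statements and proofs, refer to the arXiv version of June 2024. They have not been checked against the journal version \cite{WWYj}.} Their main theorem \cite[Theorem 3.4]{WWY} says that the rank of the iterates is eventually constant, that every cluster point has this rank, and that the nonzero singular values of a cluster point obey an explicit lower bound. From it they deduce that cluster points are critical \cite[Theorem 3.7]{WWY}, and they state rates under a Kurdyka-{\L}ojasiewicz (KL) hypothesis \cite[Theorem 4.5]{WWY}.

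Their proof goes through the optimality system of the subproblem. The weights are shown to stay ordered, so that the subproblem is solved by thresholding. A simultaneous singular value decomposition (SVD) and the subdifferential formula of Lewis and Sendov \cite{LS} then produce a multiplier for each singular value, and the indices are followed one by one.

We show that this system is never needed. It is enough to know that the new iterate is no worse for the subproblem than three kinds of competitors: the previous iterate, its own truncation, and the matrices close to it. These give descent, rank identification and criticality, respectively.

\subsection{Related Work}
\textbf{Reweighted algorithms.} The closest precursors of \cite{WWY} treat vectors. Wang, Zeng and Wang \cite[Theorem 2.4]{WZW1} proved that the support of reweighted $\ell_1$ iterates stabilizes, and proposed to shrink only the perturbations of nonzero components. They added extrapolation in \cite{WZW2}. The principle that a large weight forces a zero component is taken from these papers and from \cite{WWY}. We derive it differently and use it for only one index per step. Our descent estimate is the usual one for extrapolated methods \cite{WCP,WZW2}.

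\textbf{Rank identification.} Lower bounds on the nonzero entries of solutions go back to Chen, Xu and Ye \cite{CXY}; see \cite{LZ,Zeng} for singular values. Without perturbations, zero singular values get infinite weight and the rank never increases \cite{LTYL}. Our count of rank increases extends that observation to positive perturbations. For methods based on the proximal map of the Schatten-$p$ term itself, see \cite{ZP}, which proves rank invariance, and \cite{SZHLY}.

\textbf{Criticality and KL analysis.} Bounding the slope of a function by comparing it with a model is a known technique; see \cite{DIL}. The concavity and trapping arguments of Section \ref{sec:KL} are those of \cite{AB,ABS}. Tails of squared velocities are used with the {\L}ojasiewicz inequality for evolution equations, for instance in \cite{FS}, and tails of error terms are used for nonmonotone algorithms in \cite{QMLM}. Li and Pong \cite{LP} showed that a KL exponent in $[\frac12,1)$ passes from an objective to its inertial potential. We do not need such a transfer.

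\subsection{Contribution}
\begin{itemize}
\item Theorem \ref{thm:rank} is the main theorem of \cite{WWY}, with the same constant and, in addition, a bound on the number of rank increases. It holds for any minimizer of the subproblem and any perturbation rule satisfying \eqref{E} below, whether or not the weights are ordered.
\item Theorem \ref{thm:global} is the global convergence theorem of \cite{WWY}. Once the rank is identified, its proof uses only the Lipschitz continuity of singular values.
\item Theorem \ref{thm:rate} gives the rates under the KL property of $F$, or of the potential of \cite{WWY} restricted to matrices of at most the identified rank. Without this restriction the rate statement is false (Example \ref{ex}), so here we prove a corrected statement.
\end{itemize}

\subsection{Notation and Preliminaries}
We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\partial$ for the limiting subdifferential. A matrix $X$ is \emph{critical} if $0\in\partial F(X)$. Constants in $O(\cdot)$ do not depend on the iteration counter. We use four textbook facts.
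\begin{itemize}
\item[(F1)] $|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|$ for all $X,Y,i$ \cite[Section 7.3]{HJ}.
\item[(F2)] If $G$ is proper and lower semicontinuous, $s\ge0$, and $\bar z\in\mathrm{dom}\,G$ locally minimizes $G+s\|\cdot-\bar z\|$, then $\dist(0,\partial G(\bar z))\le s$. This is Fermat's rule with the sum rule \cite[10.1 and 10.10]{RW}.
\item[(F3)] If $G$ is continuous, the graph of $\partial G$ is closed \cite[8.7]{RW}.
\item[(F4)] The cluster set of a bounded sequence whose steps tend to zero is nonempty, compact and connected \cite[Theorem 26.1]{Ost}.
\end{itemize}
A function $G$ has the \emph{KL property} at $\bar z$ if there are $\eta>0$ and a continuous concave $\Phi:[0,\eta)\to\R_+$, of class $C^1$ on $(0,\eta)$, with $\Phi(0)=0$ and $\Phi'>0$, such that
\[
\Phi'\big(G(z)-G(\bar z)\big)\,\dist(0,\partial G(z))\ge1
\]
for all $z$ near $\bar z$ with $0<G(z)-G(\bar z)<\eta$.

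\section{The Extrapolated Iteratively Reweighted Nuclear Norm Algorithm}
The following assumption, which is that of \cite{WWY}, is in force throughout.

\begin{assumption}\label{asm}
The gradient $\nabla f$ is $L_f$-Lipschitz, and $F$ has bounded sublevel sets.
\end{assumption}

Put $\ell=0$ if $f$ is convex and $\ell=L_f$ otherwise. Fix $\mu\in(0,1)$, $\beta>L_f$ and $\bar\alpha\ge0$ with
\[
a:=\tfrac12\big(\beta-(\beta+\ell)\bar\alpha^2\big)>0 .
\]
This includes both ranges allowed in \cite{WWY}, namely $\bar\alpha<1$ for convex $f$ and $\bar\alpha^2<\beta/(\beta+3L_f)$ in general. We abbreviate
\[
\sigma_i^k=\sigma_i(X^k),\qquad r_k=\Rank(X^k),\qquad d_k=\|X^k-X^{k-1}\|.
\]

\begin{algorithm}[ht]
\caption{EIRNRI with a general perturbation rule}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $X^{-1}=X^0\in\R^{m\times n}$ and $\bm\epsilon^0\in(0,\infty)^m$.
\FOR{$k=0,1,2,\dots$}
\STATE Set $w_i^k=p(\sigma_i^k+\epsilon_i^k)^{p-1}$ for $i=1,\dots,m$.
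\STATE Pick $\alpha_k\in[0,\bar\alpha]$ and set $Y^k=X^k+\alpha_k(X^k-X^{k-1})$.
\STATE Let $X^{k+1}$ be any global minimizer of $L_k$ in \eqref{L}.
\STATE Pick $\bm\epsilon^{k+1}$ satisfying \eqref{E}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Subproblem Solution}
The model minimized at step $k$ is
\begin{equation}\label{L}
\begin{aligned}
L_k(X)&=q_k(X)+\lambda\sum_{i=1}^m w_i^k\sigma_i(X),\\
q_k(X)&=\langle\nabla f(Y^k),X\rangle+\tfrac\beta2\|X-Y^k\|^2+\tfrac\beta2\|X-X^k\|^2 .
\end{aligned}
\end{equation}
It is continuous and coercive, so it has a minimizer. Up to an additive constant,
\[
q_k(X)=\beta\|X-Z^k\|^2,\qquad Z^k:=\frac{X^k+Y^k}{2}-\frac{\nabla f(Y^k)}{2\beta}.
\]
The next lemma takes the place of the solution formula and the optimality system.

\begin{lemma}[Deleting a singular value]\label{lem:del}
If $r=r_{k+1}\ge1$, then $\lambda w_r^k<2\beta\sigma_1(Z^k)$.
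\end{lemma}
\begin{proof}
Let $s\,uv^\top$, with $s=\sigma_r^{k+1}>0$, be the last nonzero term of an SVD of $X^{k+1}$. Deleting it sets the $r$th singular value to zero and leaves the others unchanged. Hence
\[
0\le L_k(X^{k+1}-s\,uv^\top)-L_k(X^{k+1})=s\big(2\beta\,u^\top Z^kv-\beta s-\lambda w_r^k\big),
\]
and $u^\top Z^kv\le\sigma_1(Z^k)$.
\end{proof}

\subsection{Updating the Perturbation}
We ask only that
\begin{equation}\label{E}
0<\epsilon_i^{k+1}\le\epsilon_i^k\quad\text{for all }i,\qquad
\epsilon_i^{k+1}\le\mu\epsilon_i^k\quad\text{for }i\le r_{k+1}.
\end{equation}
The rule of \cite[Algorithm 2]{WWY} is a special case. It starts from $\epsilon_1^0\ge\dots\ge\epsilon_m^0$. With $r=r_k$, $s=r_{k+1}$, and entries of index $0$ read as $+\infty$, it is as follows.
\begin{itemize}
\item[(U1)] Set $\epsilon_i^{k+1}=\mu\epsilon_i^k$ for $i\le\min(r,s)$, and $\epsilon_i^{k+1}=\mu\min(\epsilon_i^k,\epsilon_r^k)$ for $r<i\le s$.
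\item[(U2)] Let $\tau=\sigma_s^{k+1}+\epsilon_s^{k+1}$. For $i>s$ (only up to $i=r$ if $s<r$), set $\epsilon_i^{k+1}=\epsilon_i^k$ if $\tau\ge\epsilon_{s+1}^k$, and $\epsilon_i^{k+1}=\min(\epsilon_i^k,\mu\tau)$ otherwise.
\item[(U3)] If $s<r$, set $\epsilon_i^{k+1}=\min(\epsilon_i^k,\epsilon_r^{k+1})$ for $i>r$.
\end{itemize}
Each assignment visibly satisfies \eqref{E}.

\begin{remark}\label{rem:order}
The details of this rule matter for computation. By induction it keeps $\epsilon_i^k$ nonincreasing in $i$ on each of the blocks $i\le r_k$ and $i>r_k$, and (U2) gives $\epsilon_{s+1}^{k+1}\le\tau$. So $w_1^k\le\dots\le w_m^k$. For such weights, replacing each $\sigma_i(Z^k)$ by $[\sigma_i(Z^k)-\lambda w_i^k/(2\beta)]_+$ in an SVD of $Z^k$ gives a minimizer of $L_k$ \cite{LZ}. We use this only to compute Example \ref{ex}.
\end{remark}

\section{Convergence Analysis}
Let $F(X;\bm\epsilon)=f(X)+\lambda\sum_{i=1}^m(\sigma_i(X)+\epsilon_i)^p$ and $H_k=F(X^k;\bm\epsilon^k)+\frac\beta2d_k^2$.

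\begin{lemma}[Sufficient decrease]\label{lem:dec}
For every $k\ge0$,
\begin{equation}\label{dec}
F(X^{k+1};\bm\epsilon^k)+\tfrac\beta2d_{k+1}^2+a\,d_k^2\le F(X^k;\bm\epsilon^k)+\tfrac\beta2d_k^2 .
\end{equation}
Consequently $\{H_k\}$ converges, $\sum_kd_k^2<\infty$, and $\{X^k\}$ and $\{Z^k\}$ are bounded.
\end{lemma}
\begin{proof}
For every $X$, the remainder $f(X)-f(Y^k)-\langle\nabla f(Y^k),X-Y^k\rangle$ lies between $-\frac\ell2\|X-Y^k\|^2$ and $\frac\beta2\|X-Y^k\|^2$. Use the upper bound at $X^{k+1}$ and the lower bound at $X^k$. By concavity, also $(\sigma_i^{k+1}+\epsilon_i^k)^p-(\sigma_i^k+\epsilon_i^k)^p\le w_i^k(\sigma_i^{k+1}-\sigma_i^k)$. Together these give
\[
F(X^{k+1};\bm\epsilon^k)-F(X^k;\bm\epsilon^k)\le L_k(X^{k+1})-L_k(X^k)-\tfrac\beta2d_{k+1}^2+\tfrac{\beta+\ell}2\alpha_k^2d_k^2 .
\]
Since $L_k(X^{k+1})\le L_k(X^k)$, this proves \eqref{dec}. By \eqref{E} we obtain $F(X^{k+1})\le H_{k+1}\le H_k-ad_k^2$. The rest follows because the continuous function $F$ has bounded sublevel sets, and so is bounded below.
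\end{proof}

\subsection{Rank Identification}
As in \cite{WWY}, let $C_1>0$ be an upper bound for all $\sigma_1(Z^k)$, and put
\[
c=\Big(\frac{\lambda p}{2\beta C_1}\Big)^{\frac1{1-p}}.
\]

\begin{theorem}[Rank identification]\label{thm:rank}
In Algorithm \ref{alg}, the rank increases at no more than $\sum_{i=1}^m\max\{0,\lceil\log_{1/\mu}(\epsilon_i^0/c)\rceil\}$ iterations. There is an integer $r^*$ with $\Rank(X^k)=r^*$ for all large $k$. Every cluster point $X^*$ has rank $r^*$ and satisfies $\sigma_i(X^*)\ge c$ for $i\le r^*$.
\end{theorem}
\begin{proof}
By the definition of the weights, Lemma \ref{lem:del} gives
\begin{equation}\label{key}
r_{k+1}=r\ge1\quad\Longrightarrow\quad\sigma_r^k+\epsilon_r^k>c .
\end{equation}
Suppose the rank increases to $r$ at step $k$. Then $\sigma_r^k=0$, so $\epsilon_r^k>c$, while $\epsilon_r^{k+1}\le\mu\epsilon_r^k$. As $\epsilon_r^k$ never grows, the $j$th increase to $r$ requires $\mu^{j-1}\epsilon_r^0>c$. This is the stated count. The nonnegative integers $r_k$ are therefore eventually nonincreasing, hence eventually equal to some $r^*$.

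By continuity $\sigma_i(X^*)=0$ for $i>r^*$. If $r^*\ge1$, then $\epsilon_{r^*}^k\to0$ by \eqref{E}, and \eqref{key} gives $\sigma_{r^*}(X^*)\ge\liminf_k\sigma_{r^*}^k\ge c$.
\end{proof}

By this proof and \eqref{E}, we can fix $K$ so that
\begin{equation}\label{tail}
r_k=r^*,\qquad \sigma_i^k\ge c/2,\qquad \epsilon_i^k=O(\mu^k)\qquad(k\ge K,\ i\le r^*).
\end{equation}
The adaptive behavior described in \cite[Theorem 3.3]{WWY} follows by the same counting.

\begin{corollary}
Under {\rm(U1)--(U3)}, for all large $k$ we have $\epsilon_i^{k+1}=\mu\epsilon_i^k$ for $i\le r^*$ and $\epsilon_i^{k+1}=\epsilon_i^k$ for $i>r^*$.
\end{corollary}
\begin{proof}
Let $k\ge K$. The first claim is (U1). An entry with $i>r^*$ changes only if $\epsilon_{r^*+1}^k>\tau\ge c/2$, and then $\epsilon_{r^*+1}^{k+1}=\mu\tau<\mu\epsilon_{r^*+1}^k$. This can happen only finitely often.
\end{proof}

\subsection{Global Convergence}
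We measure step $k$ by
\[
e_k=\big(d_k^2+d_{k+1}^2+\mu^k\big)^{1/2}>0 .
\]
By Lemma \ref{lem:dec}, $\sum_ke_k^2<\infty$.

\begin{lemma}[Approximate local minimality]\label{lem:loc}
There is $b>0$ such that, for every $k\ge K$, the matrix $X^{k+1}$ is a local minimizer of $F+be_k\|\cdot-X^{k+1}\|$.
\end{lemma}
\begin{proof}
With $h_i(t)=t^p-w_i^kt$, write
\[
F=L_k+\lambda\sum_{i>r^*}h_i\circ\sigma_i+(f-q_k)+\lambda\sum_{i\le r^*}h_i\circ\sigma_i .
\]
The first term is minimal at $X^{k+1}$. The second is locally minimal there, since $\sigma_i^{k+1}=0$ for $i>r^*$ and $h_i(t)\ge0=h_i(0)$ for small $t\ge0$. The third is differentiable, and its gradient at $X^{k+1}$ is
\[
\nabla f(X^{k+1})-\nabla f(Y^k)-\beta(X^{k+1}-Y^k)-\beta(X^{k+1}-X^k)=O(e_k).
\]
For the fourth, $t^{p-1}$ is Lipschitz on $[c/2,\infty)$, so \eqref{tail} and (F1) give
\[
h_i'(\sigma_i^{k+1})=p(\sigma_i^{k+1})^{p-1}-p(\sigma_i^k+\epsilon_i^k)^{p-1}=O(d_{k+1}+\mu^k)=O(e_k)\qquad(i\le r^*).
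\]
Using (F1) once more, we find a constant $C$, independent of $k$, such that
\[
F(X)-F(X^{k+1})\ge-\big(Ce_k+o(1)\big)\|X-X^{k+1}\|\qquad\text{as }X\to X^{k+1}.
\]
Since $e_k>0$, we may take $b=C+1$.
\end{proof}

\begin{theorem}[Global convergence]\label{thm:global}
The iterates of Algorithm \ref{alg} have the following properties.
\begin{itemize}
\item[(i)] Their cluster set is nonempty, compact and connected.
\item[(ii)] $F(X^k)$ converges to a limit $F^*$, and $F=F^*$ on the cluster set.
\item[(iii)] $\dist(0,\partial F(X^k))\to0$, and every cluster point is critical.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Apply (F4) and Lemma \ref{lem:dec}.

(ii) By \eqref{tail}, uniformly in $j\ge K$,
\begin{equation}\label{unsmooth}
F(X^j;\bm\epsilon^k)=F(X^j)+\lambda\sum_{i>r^*}(\epsilon_i^k)^p+O(\mu^k).
\end{equation}
Take $j=k$. Since $H_k$ and each $\epsilon_i^k$ converge and $d_k\to0$, the sequence $F(X^k)$ converges. The second claim follows from the continuity of $F$.

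(iii) Lemma \ref{lem:loc} and (F2) give $\dist(0,\partial F(X^{k+1}))\le be_k\to0$. Now apply (F3).
\end{proof}

\section{Convergence Analysis Under the KL Property}\label{sec:KL}
Section 4 of \cite{WWY} announces an analysis under the KL property of $F$. Its formal assumption concerns the potential\footnote{We restore the factor $\lambda$, which is missing from the definition in \cite{WWY} but present in the derivatives. Assumption 4.2 there is phrased over all critical points. Remark 4.3 and the proofs there take it over the cluster points, and we read it in that way.}
\[
\hat H(X,Y,\bm\delta)=f(X)+\lambda\sum_{i\le r^*}(\sigma_i(X)+\delta_i^2)^p+\tfrac\beta2\|X-Y\|^2 .
\]
In the vector case \cite{WZW2}, the corresponding function is restricted to the identified support. Example \ref{ex} shows that a restriction is needed here as well. We therefore set $\tilde H=\hat H$ where $\Rank(X)\le r^*$ and $\tilde H=+\infty$ elsewhere, and treat both hypotheses together.

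\begin{assumption}\label{asm:KL}
For some cluster point $X^*$, either {\rm(A)} $F$ has the KL property at $X^*$, or {\rm(B)} $\tilde H$ has the KL property at $(X^*,X^*,0)$.
\end{assumption}

Let $\Phi$ and $\eta$ be as in the KL property. In both cases there is $\rho>0$ such that
\begin{equation}\label{KL}
be_k\,\Phi'\big(F(X^{k+1})-F^*\big)\ge1
\end{equation}
whenever $k\ge K$, $\|X^{k+1}-X^*\|<2\rho$ and $0<F(X^{k+1})-F^*<\eta$. In case (A) this follows from Lemma \ref{lem:loc} and (F2). In case (B), note that $\tilde H(X,Y,\bm\delta)\ge F(X)$ everywhere, with equality at $(X^*,X^*,0)$ and at $z=(X^{k+1},X^{k+1},0)$. So $z$ locally minimizes $\tilde H+be_k\|\cdot-z\|$, and (F2) applies again.

In place of a potential we follow the tails of $\sum e_k^2$. Define
\[
R_k=\frac a4\sum_{j\ge k}e_j^2,\qquad\Psi(t)=\Phi(t)+2\sqrt t .
\]
The numbers $R_k$ are positive and decrease to $0$, and $\Psi$ is concave.

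\begin{lemma}[Finite length]\label{lem:length}
Under Assumption \ref{asm:KL}, and after enlarging $b$ if necessary, for all large $k$
\begin{equation}\label{scalar}
be_k\Psi'(R_k)\ge1\qquad\text{and}\qquad\sum_{j\ge k}e_j\le\frac{4b}a\Psi(R_k).
\end{equation}
In particular, $\sum_kd_k<\infty$ and $X^k\to X^*$.
\end{lemma}
\begin{proof}
Insert \eqref{unsmooth} into both sides of \eqref{dec}. The sums over $i>r^*$ cancel, leaving
\[
ad_j^2\le\big[F(X^j)+\tfrac\beta2d_j^2\big]-\big[F(X^{j+1})+\tfrac\beta2d_{j+1}^2\big]+O(\mu^j)\qquad(j\ge K).
\]
Sum over $j>k$, and note that $2R_k=a\sum_{j>k}d_j^2+O(e_k^2)$. After enlarging $b$, we get
\begin{equation}\label{gap}
2R_k\le F(X^{k+1})-F^*+b^2e_k^2\qquad(k\ge K).
\end{equation}

From some index on, $R_k<\eta$, $F(X^{k+1})-F^*<\eta$ and $d_{k+1}<\rho$. Consider such a $k\ge K$ with $\|X^k-X^*\|<\rho$. If $b^2e_k^2\ge R_k$, then $be_kR_k^{-1/2}\ge1$. Otherwise \eqref{gap} gives $F(X^{k+1})-F^*>R_k$, so $be_k\Phi'(R_k)\ge1$ by \eqref{KL} and the concavity of $\Phi$. Either way $be_k\Psi'(R_k)\ge1$, and hence
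\begin{equation}\label{tele}
d_{k+1}\le e_k\le b\Psi'(R_k)e_k^2=\frac{4b}a\Psi'(R_k)(R_k-R_{k+1})\le\frac{4b}a\big(\Psi(R_k)-\Psi(R_{k+1})\big).
\end{equation}
Thus, for large $k$, the quantity $\|X^k-X^*\|+\frac{4b}a\Psi(R_k)$ cannot increase once it is below $\rho$. It is below $\rho$ for arbitrarily large $k$, because $X^*$ is a cluster point. So the preceding inequalities hold for all large $k$, and summing \eqref{tele} finishes the proof.
\end{proof}

The rates in \cite{WWY} bound the distance to $X^*$ together with the numbers $\delta_i^k=(\epsilon_i^k)^{1/2}$, $i\le r^*$. Accordingly, let
\[
D_k=\|X^k-X^*\|+\sum_{i\le r^*}\delta_i^k .
\]

\begin{theorem}[Local convergence rate]\label{thm:rate}
Let Assumption \ref{asm:KL} hold with $\Phi(t)=\kappa t^{1-\theta}$, where $\kappa>0$ and $\theta\in[0,1)$.
\begin{itemize}
\item[(i)] If $\theta\le\frac12$, then $D_k=O(\gamma^k)$ for some $\gamma\in(0,1)$.
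\item[(ii)] If $\theta>\frac12$, then $D_k=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\vartheta=\max(\theta,\frac12)$. Near $0$ we have $\Psi(t)=O(t^{1-\vartheta})$ and $\Psi'(t)=O(t^{-\vartheta})$. Also $D_k=O(\sum_{j\ge k}e_j)$ by \eqref{tail}. Hence \eqref{scalar} gives, for some $\nu>0$ and all large $k$,
\[
D_k=O(R_k^{1-\vartheta}),\qquad R_k-R_{k+1}=\tfrac a4e_k^2\ge\nu R_k^{2\vartheta}.
\]
If $\vartheta=\frac12$, then $0<R_{k+1}\le(1-\nu)R_k$, which proves (i). If $\theta>\frac12$, convexity of $t^{1-2\theta}$ gives
\[
R_{k+1}^{1-2\theta}-R_k^{1-2\theta}\ge(2\theta-1)R_k^{-2\theta}(R_k-R_{k+1})\ge(2\theta-1)\nu .
\]
So $R_k=O(k^{-1/(2\theta-1)})$, which proves (ii).
\end{proof}

\begin{remark}
For $\theta=0$, \cite[Theorem 4.5]{WWY} asserts finite termination. Under (B) this case cannot occur. Indeed, fix $Y\ne X^*$ close to $X^*$. We have $\tilde H(X,Y',\bm\delta)\ge F(X)+\frac\beta2\|X-Y'\|^2$, with equality at $z^k=(X^{k+1},Y,0)$. For large $k$, Lemma \ref{lem:loc} and (F2) therefore give
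\[
\dist(0,\partial\tilde H(z^k))\le be_k+2\beta\|X^{k+1}-Y\|<1/\kappa,
\]
while $\tilde H(z^k)-F^*\to\frac\beta2\|X^*-Y\|^2\in(0,\eta)$. This contradicts the KL inequality with $\Phi(t)=\kappa t$.
\end{remark}

Finally, we show that $\tilde H$ cannot be replaced by $\hat H$. The reason is that the component of $\nabla f(X^*)$ normal to the manifold of rank-$r^*$ matrices need not vanish. The corresponding multipliers are dropped in the proof of \cite[Lemma 4.4]{WWY}.

\begin{example}\label{ex}
Take $m=n=2$, $\lambda=1$ and $p=\frac12$. Let $g:\R\to\R$ be a coercive $C^2$ function with bounded second derivative and $g(x)=\frac14(x-1)^4-\sqrt x$ on $[\frac12,2]$. Put
\[
f(X)=g(X_{11})+\tfrac12\big(X_{12}^2+X_{21}^2+(X_{22}-1)^2\big).
\]
Assumption \ref{asm} holds, and $\beta>L_f\ge1$. Run the method with (U1)--(U3), $\alpha_k=0$, $X^0=\diag(\frac32,0)$ and $\bm\epsilon^0=(\frac14,\frac14)$. By induction, the formula in Remark \ref{rem:order} gives $w_2^k=1$ and $X^k=\diag(1+t_k,0)$ with $0<t_k\le\frac12$, where
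\[
t_{k+1}=t_k-\frac{t_k^3-\xi_k}{2\beta},\qquad
\xi_k=\frac1{2\sqrt{1+t_k}}-\frac1{2\sqrt{1+t_k+\epsilon_1^k}}\in\Big(0,\frac{\epsilon_1^k}4\Big].
\]
The bounds on $t_k$ persist because $t-t^3/(2\beta)$ increases on $[0,\frac12]$ and $\xi_k\le\frac1{16}$. Since $d_k\to0$ and $\xi_k\to0$, we get $t_k\to0$. So $X^*=\diag(1,0)$ and $r^*=1$.

Near $(X^*,X^*,0)$ the function $\hat H$ is $C^1$, and its partial derivative in $X_{22}$ at that point is $-1$. It therefore has the KL property there with every exponent $\theta\in[0,1)$. On the other hand, $t_{k+1}\ge t_k(1-t_k^2/(2\beta))$ and $t_k\to0$ force $\sum_kt_k^2=\infty$. So $\|X^k-X^*\|=t_k$ is not $O(1/k)$. Taking $\theta=0,\frac12,\frac23$ shows that each of the three conclusions of \cite[Theorem 4.5]{WWY} can fail for the unrestricted $\hat H$.
\end{example}

\section{Conclusion}
Rank identification for EIRNRI comes down to a count: each increase of the rank shrinks a perturbation that is still above a fixed threshold. Both the threshold and the criticality of cluster points follow by comparing values of the subproblem. The ordering of the weights makes the subproblem easy to solve, but it plays no part in the convergence theory. The count bounds how often the rank increases. It does not bound the iteration at which the rank last changes.

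\begin{thebibliography}{99}\small
\bibitem{AB} H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.}, 116:5--16, 2009.
\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.}, 137:91--129, 2013.
\bibitem{CXY} X. Chen, F. Xu, and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. \emph{SIAM J. Sci. Comput.}, 32:2832--2852, 2010.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. \emph{Math. Program.}, 185:357--383, 2021.
\bibitem{FS} E. Feireisl and F. Simondon. Convergence for semilinear degenerate parabolic equations in several space dimensions. \emph{J. Dynam. Differential Equations}, 12:647--673, 2000.
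\bibitem{HJ} R. A. Horn and C. R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, 2nd edition, 2012.
\bibitem{LS} A. S. Lewis and H. S. Sendov. Nonsmooth analysis of singular values. Part I: Theory. \emph{Set-Valued Anal.}, 13:213--241, 2005.
\bibitem{LP} G. Li and T. K. Pong. Calculus of the exponent of Kurdyka-{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods. \emph{Found. Comput. Math.}, 18:1199--1232, 2018.
\bibitem{LTYL} C. Lu, J. Tang, S. Yan, and Z. Lin. Generalized nonconvex nonsmooth low-rank minimization. In \emph{CVPR}, 2014. arXiv:1404.7306.
\bibitem{LZ} Z. Lu and Y. Zhang. Schatten-$p$ quasi-norm regularized matrix optimization via iterative reweighted singular value minimization. arXiv:1401.0869, 2014.
\bibitem{Ost} A. M. Ostrowski. \emph{Solution of Equations in Euclidean and Banach Spaces}. Academic Press, 1973.
\bibitem{QMLM} J. Qiu, B. Ma, X. Li, and A. Milzarek. A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273, 2024.
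\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{SZHLY} W. Shen, L. Zhu, Y. Hu, C. Li, and X. Yang. Dynamic proximal gradient algorithms for Schatten-$p$ quasi-norm regularized problems. arXiv:2603.00333, 2026.
\bibitem{WWY} H. Wang, Y. Wang, and X. Yang. Efficient low-rank identification via accelerated iteratively reweighted nuclear norm minimization. arXiv:2406.15713, June 2024.
\bibitem{WWYj} H. Wang, Y. Wang, and X. Yang. Efficient active manifold identification via accelerated iteratively reweighted nuclear norm minimization. \emph{J. Mach. Learn. Res.}, 25(319):1--44, 2024.
\bibitem{WZW1} H. Wang, H. Zeng, and J. Wang. Relating $\ell_p$ regularization and reweighted $\ell_1$ regularization. arXiv:1912.00723, 2019.
\bibitem{WZW2} H. Wang, H. Zeng, and J. Wang. An extrapolated iteratively reweighted $\ell_1$ method with complexity analysis. arXiv:2101.03763, 2021.
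\bibitem{WCP} B. Wen, X. Chen, and T. K. Pong. Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. \emph{SIAM J. Optim.}, 27:124--145, 2017.
\bibitem{Zeng} C. Zeng. Proximal linearization methods for Schatten $p$-quasi-norm minimization. \emph{Numer. Math.}, 153:213--248, 2023.
\bibitem{ZP} X. Zhang and D. Peng. Fixed point continuation algorithm with extrapolation for Schatten $p$-quasi-norm regularized matrix optimization problems. Optimization Online, 2023.
\end{thebibliography}

\end{document}
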